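# Embedding with a Rigid Substructure by Completing a Square

Claude

*Autonomous unpublished manuscript*

# ABSTRACT

This paper gives a short proof of the main results of Najfeld and Havel on adding $N$ atoms, with coordinates $Y$, to a rigid substructure with coordinates $X$. The function to be minimized is the unweighted *STRAIN*,

$$\|XY^T-B\|_F^2+\tfrac12\|YY^T-C\|_F^2 .$$

Its critical points correspond to the solutions of six equations for the inertial tensor whenever these equations are defined, that is, whenever no moment of inertia is an eigenvalue of $C$.

We derive this correspondence by completing a square. The spherical and conical upper bounds on the moments then follow together, at every critical point, from a one-line trace inequality. A reflection shows that at a global minimum the $k$-th largest moment is at least the $k$-th largest eigenvalue of $C$, for $k\le\min(3,N)$. For $k=1$ this repairs a lower bound that can fail at other critical points. For $k=3$ it gives the comparison conjectured by Najfeld and Havel, with strict inequality whenever the six equations are defined.

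# 1. Introduction

Many conformational calculations begin with part of the answer in hand. The receptor may be known in a docking problem, or the backbone in a homology model, and the other atoms must then be placed from estimated distances. Najfeld and Havel [1] posed this task as the minimization of a quartic function of $3N$ coordinates. Their main result reduces the critical point conditions to six equations in six unknowns, and confines three of these unknowns, the moments of inertia, to computable intervals [1, Theorems 1, 2, 5 and 7].

The only proof of these theorems known to us is the original one. It differentiates the quartic term by term, eliminates the coordinates, and studies the curves in which a variable ellipsoid meets the unit sphere. Most of the effort goes into the bounds. The bound on the second moment requires a parametrization of the curves, a nesting lemma, an enveloping cone, and the behavior of the cone's angle at tangency points, bifurcation points and poles. The lower bound on the first moment is drawn from a cubic inequality whose negative solutions are discarded, a step that is not valid in general.

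In this paper we replace that development by one identity and two short inequalities. The identity gives the gradient, the critical values and the lower bounds, while a sum of Rayleigh quotients gives all the upper bounds at once. We keep two elementary ideas from [1], both proved again below: elimination along the principal axes, and monotonicity of the resulting quadratic forms. The equivalence is proved in both directions, and we obtain upper and lower bounds for each moment separately. One assertion has to be corrected. The lower bound on the first moment holds at global minima, which is what the search procedure of [1] requires, but section 5 shows that it need not hold at every critical point.

The tools are borrowed. Completing a quartic square with an auxiliary variable is the device behind the Hubbard–Stratonovich transformation and the duality theory of double-well potentials [2]. The trace inequality is Fan's [3]. Comparing a minimizer with its mirror images adapts a standard argument for the trust-region problem [4], whose relation to the case $N=1$ is discussed by Trosset, Tan, Tang and Priebe [5]. For quadratic functions on a Stiefel manifold, Chen, Cheng and Holtz [6, Theorem 1] state the counterpart of our lower bound on the smallest moment. We do not use their theorem.

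# 2. Background and Notation

Let $X\in\mathbf R^{M\times3}$ contain the fixed coordinates and $Y\in\mathbf R^{N\times3}$ the unknown ones. The estimated inner products form an arbitrary matrix $B\in\mathbf R^{M\times N}$ and a symmetric matrix $C\in\mathbf R^{N\times N}$. We write $\langle P,Q\rangle=\operatorname{tr}(P^TQ)$, with norm $\|\cdot\|$, and seek the minimum of

$$f(Y)=\|XY^T-B\|^2+\tfrac12\|YY^T-C\|^2. \tag{1}$$

A zero of $\nabla f$ is called a *critical matrix*. Following [1], we put

$$V=B^TX,\qquad G_0=X^TX,\qquad G_Y=G_0+Y^TY,$$

and call $G_Y$ the *inertial tensor* of $Y$. Its eigenvalues $\gamma_1\ge\gamma_2\ge\gamma_3$ are the *moments of inertia*, and $r_1,r_2,r_3$ denote corresponding orthonormal eigenvectors.

Let $\sigma_1\ge\dots\ge\sigma_N$ be the eigenvalues of $C$, with orthonormal eigenvectors $q_i$, and let $w_i=V^Tq_i$. For $s$ and $t$ outside the spectrum of $C$, define

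$$\begin{aligned}
S(s,t)&=G_0+V^T(sI-C)^{-1}(tI-C)^{-1}V,\\
S(t)&=S(t,t)=G_0+\sum_{i=1}^N\frac{w_iw_i^T}{(t-\sigma_i)^2}.
\end{aligned}\tag{2}$$

The theorems below make no assumption on the rank of $X$ or on the multiplicities of any eigenvalues.

# 3. Conditions for a Critical Matrix

## 3.1. COMPLETING THE SQUARE

For a symmetric $3\times3$ matrix $G$, consider the self-adjoint linear operator

$$L_G\,Y=YG-CY$$

on $\mathbf R^{N\times3}$. The point of the following proof is that $f$ differs from a quadratic function of $Y$ only by the square $\frac12\|G_Y-G\|^2$.

***Theorem 1:*** A matrix $Y$ is critical if and only if

$$YG_Y-CY=V. \tag{3}$$

The global minimum of $f$ is attained, precisely at those critical matrices for which $\langle V,Y\rangle+\frac12\|Y^TY\|^2$ is largest.

***Proof:*** Because $\|YY^T\|=\|Y^TY\|$, eq. (1) reads

$$f(Y)=f(0)+\langle YG_0-CY-2V,\,Y\rangle+\tfrac12\|Y^TY\|^2 .$$

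Completing the last square about $G-G_0$ gives, for every symmetric $G$,

$$f(Y)=f(0)-\tfrac12\|G-G_0\|^2+\langle L_GY-2V,\,Y\rangle+\tfrac12\|G_Y-G\|^2. \tag{4}$$

Fix $G=G_Y$, and subtract eq. (4) at $Y$ from eq. (4) at $Y+H$:

$$f(Y+H)-f(Y)=2\langle L_GY-V,\,H\rangle+\langle L_GH,H\rangle+\tfrac12\|G_{Y+H}-G_Y\|^2. \tag{5}$$

The last two terms are $O(\|H\|^2)$, so $Y$ is critical exactly when $L_GY=V$, which is eq. (3). In that case eq. (4) becomes

$$f(Y)=f(0)-\langle V,Y\rangle-\tfrac12\|Y^TY\|^2 .$$

Since $f(Y)\to\infty$ as $\|Y\|\to\infty$, a global minimum exists, and it is critical. ∎

## 3.2. REDUCTION TO SIX EQUATIONS

Equation (3) splits into the linear equation $L_GY=V$ and the consistency condition $G_Y=G$. The latter equates two symmetric $3\times3$ matrices, and so has six components.

***Theorem 2:*** Let $r_1,r_2,r_3$ be any orthonormal basis of $\mathbf R^3$, and let $\gamma_1,\gamma_2,\gamma_3$ be real numbers outside the spectrum of $C$. Then $G=\sum_k\gamma_kr_kr_k^T$ is the inertial tensor of a critical matrix if and only if

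$$r_k^TS(\gamma_k,\gamma_l)\,r_l=\gamma_k\delta_{kl},\qquad 1\le k\le l\le3. \tag{6}$$

That critical matrix is then unique, and is given by

$$Y=\sum_{k=1}^3(\gamma_kI-C)^{-1}Vr_kr_k^T. \tag{7}$$

***Proof:*** Applied to $r_k$, the equation $L_GY=V$ says

$$(\gamma_kI-C)\,Yr_k=Vr_k, \tag{8}$$

so its only solution is (7). By Theorem 1, $G$ belongs to a critical matrix if and only if this solution satisfies $G_Y=G$. The two sides of eq. (6) are $r_k^TG_Yr_l$ and $r_k^TGr_l$. ∎

Equations (6) are the inertial equations of [1, Theorem 2]. Their six unknowns are the three moments and the three parameters of an orthonormal frame. The condition on the spectrum is implicit in [1], since the equations are undefined without it.

Observe that eq. (8) holds at every critical matrix. Hence each moment $\gamma_k$ outside the spectrum of $C$ satisfies

$$\gamma_k=r_k^TG_0r_k+\|Yr_k\|^2=r_k^TS(\gamma_k)\,r_k, \tag{9}$$

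whatever the other two moments may be. When $X$ has rank three, this places $r_k$ on the intersection of the unit sphere with an ellipsoid, as in [1, Lemma 3]. We shall need nothing about the shape of that intersection.

# 4. The Range of the Moments of Inertia

## 4.1. UPPER BOUNDS FROM A TRACE INEQUALITY

Let $\mu_1(t)\ge\mu_2(t)\ge\mu_3(t)$ be the eigenvalues of $S(t)$, and let $m_k(t)$ be the mean of the first $k$ of them. Then

$$k\,m_k(t)=\max\Big\{\sum_{j\le k}p_j^TS(t)p_j\;:\;p_1,\dots,p_k\text{ orthonormal}\Big\}. \tag{10}$$

This is Fan's principle [3], and it is immediate in three dimensions. The sum is a Rayleigh quotient for $k=1$, the trace minus a Rayleigh quotient for $k=2$, and the trace for $k=3$.

By eq. (2), each form $p^TS(t)p$ is nonincreasing for $t>\sigma_1$, and hence so is $m_k(t)$. The continuous function $t-m_k(t)$ therefore increases strictly to $+\infty$ on $(\sigma_1,\infty)$. Let $\gamma_k^+$ be its unique zero in this interval, or $\sigma_1$ if it has none. Thus, for $t>\sigma_1$,

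$$t\le m_k(t)\iff t\le\gamma_k^+. \tag{11}$$

***Theorem 3:*** At every critical matrix, $\gamma_k\le\gamma_k^+$ for $k=1,2,3$.

***Proof:*** We may assume $\gamma_k>\sigma_1$, since $\gamma_k^+\ge\sigma_1$. For $j\le k$ we have $\gamma_j\ge\gamma_k$, so eq. (9), monotonicity and eq. (10) give

$$k\gamma_k\le\sum_{j\le k}\gamma_j=\sum_{j\le k}r_j^TS(\gamma_j)r_j\le\sum_{j\le k}r_j^TS(\gamma_k)r_j\le k\,m_k(\gamma_k).$$

Now apply (11). ∎

To identify these bounds with those of [1], we adopt the assumptions used there: $X$ has rank three, and $S(t)$ has a pole at $\sigma_1$. Then $m_k(t)\ge\frac13\operatorname{tr}S(t)\to\infty$ as $t\downarrow\sigma_1$, so each $\gamma_k^+$ is a true zero. It is positive because $S(t)$ is positive definite.

For $k=1$, the number $\gamma_1^+$ is the largest solution of $t=\lambda_{max}(S(t))$. This is the *spherical bound* of [1, Theorem 5].

For $k=2$, write $\lambda_j(t)=\mu_j(t)/t$. Then $\gamma_2^+$ is the only solution beyond $\sigma_1$ of

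$$\lambda_1(t)+\lambda_2(t)=2,$$

which is the *conical bound* of [1, Theorem 7]. That theorem also places the solution below $\gamma_1^+$ and above any bifurcation point $\gamma_b>\sigma_1$, defined by $\mu_2(\gamma_b)=\gamma_b$. Indeed, $\mu_2\le m_2\le m_1$ and (11) give

$$\gamma_b\le\gamma_2^+\le\gamma_1^+ .$$

Equality in either place forces $\mu_1(t)=\mu_2(t)=t$ at $t=\gamma_2^+$. Both inequalities are therefore strict unless $\gamma_1^+$ is itself the bifurcation point, in which case the open interval named in [1] is empty.

For $k=3$, the inequality $m_3\le m_2$ shows that $\gamma_3^+$ is at most $\gamma_2^+$, the bound used for the third moment in [1].

## 4.2. LOWER BOUNDS FROM A REFLECTION

Two lower bounds of [1] are immediate at every critical matrix. First, $G_Y-G_0$ is positive semidefinite, so each $\gamma_k$ is at least the $k$-th largest eigenvalue of $G_0$. Second, eq. (9) gives $\gamma_k\ge\lambda_{min}(S(\gamma_k))$ whenever the right side is defined.

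The comparison with the eigenvalues of $C$ uses minimality. We compare $Y$ with a reflection $(I-2uu^T)Y$, which has the same inertial tensor and so makes the square in eq. (5) vanish.

***Theorem 4:*** At every global minimum of $f$, we have $\gamma_k\ge\sigma_k$ for $1\le k\le\min(3,N)$.

***Proof:*** Choose a unit vector $u$ in the $k$-dimensional span of $q_1,\dots,q_k$ that is orthogonal to the $k-1$ vectors $Yr_1,\dots,Yr_{k-1}$. Then $Y^Tu=ar$ for some scalar $a$ and some unit vector $r$ in the span of $r_k,\dots,r_3$. For $H=t\,ur^T$ we have

$$G_{Y+H}-G_Y=Y^TH+H^TY+H^TH=t(t+2a)\,rr^T .$$

Since $Y$ is critical, eq. (5) gives

$$0\le f(Y+H)-f(Y)=t^2\left[r^TG_Yr-u^TCu+\tfrac12(t+2a)^2\right].$$

Divide by $t^2$ and let $t\to-2a$ through nonzero values. By the choice of $r$ and $u$,

$$\gamma_k\ge r^TG_Yr\ge u^TCu\ge\sigma_k .\qquad∎$$

The case $k=1$ completes the bilateral bound of [1, Theorem 5] at every global minimum:

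$$\max(\sigma_1,\lambda_{max}(G_0))\le\gamma_1\le\gamma_1^+ .$$

For $N\ge3$, the case $k=3$ addresses [1, Conjecture 8], whose open part is the inequality $\gamma_3>\sigma_3$ at a global minimum. Theorem 4 proves $\gamma_3\ge\sigma_3$ for all data. Equality would put $\gamma_3$ in the spectrum of $C$, so the inequality is strict whenever the inertial equations are defined.

# 5. Two Examples

The following examples show why the qualifications above are needed. In both, $N=3$ and $X$ is any matrix with $X^TX=I$.

First, let $B=2X$ and $C=4I$, which are the exact inner products of the configuration $Y=2I$. Here $V=2I$, and $S(t)$ has a pole at $\sigma_1=4$. The matrix $Y=-I$ has $G_Y=2I$ and satisfies eq. (3). It is therefore critical and solves the inertial equations, yet $\gamma_1=2<\sigma_1$. Thus the lower bound in [1, Theorem 5] is false if read as a statement about all critical matrices, and it cannot be deduced from the inertial equations alone.

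Second, let $B=0$ and $C=2I$. Then

$$f(Y)=\tfrac12\|Y^TY-I\|^2+\tfrac92,$$

so the global minima are the orthogonal matrices, and $\gamma_k=\sigma_k=2$ for every $k$. Theorem 4 therefore cannot be made strict for all data. Moreover, $S(t)=I$ has no pole, and the only solution of $t=\lambda_{max}(S(t))$ is $1<\gamma_1$. This is why we set $\gamma_k^+=\sigma_1$ when there is no zero beyond $\sigma_1$.

# 6. Closing Comments

We have obtained the reduction to six equations from the identity (4), the upper bounds from a sum of the diagonal equations (9), and the lower bounds at a global minimum from a rank-one substitution in eq. (5). The intersection curves of [1] remain useful for organizing a numerical search, but the proofs no longer depend on them. For $N\ge3$, a search for the global minimum may be restricted to $\sigma_k\le\gamma_k\le\gamma_k^+$ for $k=1,2,3$.

Equation (5) also supplies a stopping test, analogous to the sufficient condition for Stiefel problems in [6, Theorem 3]. At any critical matrix it gives

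$$f(Y+H)-f(Y)\ge(\gamma_3-\sigma_1)\|H\|^2 ,$$

so a critical matrix with $\gamma_3>\sigma_1$ is the unique global minimum. In particular, if $\lambda_{min}(G_0)>\sigma_1$, there is exactly one critical matrix. The reliability of the discretized search in [1] was supported there by experiment, and we make no claim about it.
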